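\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Div}{Div}

\title{\textbf{Local Optima of the Likelihood\\ in Overparameterized Factor Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

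\begin{abstract}
We study the population likelihood of a factor analysis model with $k$ factors, fitted to $p$ variables that are generated by $\ell\le k$ factors. We determine exactly when extra factors remove spurious local optima: this happens for all loadings in general position if and only if $\ell=1$ or $k\ge p-1$. We then consider \emph{proper} solutions, in which all fitted noise variances are positive. For $\ell\ge 3$ and $p\ge\ell^2$, the number of factors needed to rule out spurious proper solutions is of order $\ell^2+\ell\log\log p$, and we prove matching upper and lower bounds. In particular, no amount of overparameterization that depends only on $\ell$ is sufficient. Beyond this threshold, every additional factor of a spurious optimum is spent on copying one observed variable.
\end{abstract}

\section{Introduction}

Latent variable models are usually fitted by local ascent on a non-concave likelihood. A basic question is whether this can fail in the most favorable situation, where the model is correct and the sample is infinite. For Gaussian mixtures, the question was posed by Srebro~\cite{srebro}, and spurious local maxima were found in~\cite{jin}. A common remedy is to fit a larger model than the one that generated the data. This provably helps for some mixtures of two Gaussians~\cite{xu}, and experiments show large benefits for several other models~\cite{buhai}. Much less is known about how many extra latent variables are needed.

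In this paper, we answer this question for \emph{factor analysis}~\cite{anderson}. The data are centered Gaussian with covariance $S$, and the model has covariance $\Sigma$, where
\begin{equation}\label{eq:model}
S=\Psi_*+TT^\top,\quad T\in\RR^{p\times \ell},\qquad\quad \Sigma=\Psi+\Lambda\Lambda^\top,\quad \Lambda\in\RR^{p\times k}.
\end{equation}
The matrices $\Psi_*\succ0$ and $\Psi\succeq0$ are diagonal, and the parameter space consists of all $(\Lambda,\Psi)$ with $\Sigma\succ0$. Maximizing the population likelihood is the same as minimizing
\[
L_S(\Lambda,\Psi)=\Div(S,\Sigma):=\tr(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p,
\]
which is twice the Kullback--Leibler divergence. For $k\ge\ell$ the minimum is zero, and we call a local minimum \emph{spurious} if its loss is positive. A variable $i$ with $\Psi_{ii}=0$ is a \emph{Heywood variable}, and a solution with no such variable is \emph{proper}. Heywood variables are easy to detect and are usually taken as a sign that something went wrong~\cite{vandriel}, so proper solutions deserve a separate analysis.

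The landscape is understood in two special cases. If $\Psi$ is constrained to be a multiple of the identity, the model is probabilistic PCA, whose local optima are global~\cite{tipping}. The same holds for linear variational autoencoders with isotropic output noise~\cite{lucas}. For general $\Psi$ and $k=\ell=1$, Dagan, Daskalakis and Kandiros~\cite{dagan} proved that the truth is the only non-trivial stationary point and that EM converges to it. With several factors, multiple local maxima were reported on a data set in~\cite{rubin}, and that evidence was disputed in~\cite{bentler}. To the best of our knowledge, the population landscape has remained open for $k\ge2$.

Results for other low-rank problems might suggest that a few extra factors are enough. Regularized matrix completion needs no extra rank for incoherent targets~\cite{ge}. For multidimensional scaling with the complete squared stress, one extra dimension is enough, as conjectured in~\cite{criscitiello} and proved in~\cite{yan}. Factor analysis turns out to behave differently.

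\paragraph{Summary of main results.}
\begin{itemize}
\item \textbf{Exact threshold.} The loss has no spurious local minima for all $T$ in general position if and only if $\ell=1$ or $k\ge p-1$ (Theorem~\ref{thm:all}). In every other case, there are open sets of true models with spurious minima of arbitrarily large loss.
\item \textbf{Structure of spurious minima.} Every spurious local minimum has at least $k-C(\ell^2+\ell\log\log p)$ Heywood variables (Theorem~\ref{thm:upper}). We assume only general position, with no condition on incoherence, conditioning or noise level.
\item \textbf{Proper spurious minima.} Both terms in this bound are necessary (Theorem~\ref{thm:lower}). Proper spurious minima exist for all $\ell\le k<\binom{\ell}{2}$ when $p\ge k+\ell$. For $\ell\ge3$ and $p\ge\ell^2$, they also exist for all $\ell\le k\le c\,\ell\log\log p$.
\end{itemize}

\paragraph{Notation and preliminaries.}
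We say that $T$ is \emph{in general position} if any $\ell$ of its rows are linearly independent. We write $T_i$ for the $i$-th row, viewed as a column vector, $e_i$ for the standard basis vectors, and $\one$ for the all-ones vector. For a square matrix $X$, $\diag X$ is its diagonal part and $\off X=X-\diag X$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $X^+$ is the pseudoinverse. The symbol $\lesssim$ hides an absolute constant. We often use Weyl's inequality in the following form: adding a symmetric matrix of rank $\ell$ changes the number of eigenvalues above any threshold by at most $\ell$.

\section{Factor Models}\label{sec:models}

\textbf{Section overview.} We collect the optimality conditions used in the rest of the paper. Conditioning on the Heywood variables reduces any local minimum to a proper one with fewer factors. A proper local minimum is a spectral truncation of a diagonal plus low-rank matrix, and it satisfies a scale-invariant second-order inequality. In this section we do not assume $k\ge\ell$.

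\subsection{Heywood variables}

Eliminating Heywood variables by conditioning is a classical device~\cite{joreskog}. For $H\subset\{1,\dots,p\}$ with complement $J$, let $B_*=S_{JH}S_{HH}^{-1}$ be the regression matrix and $S'=S_{JJ}-B_*S_{HJ}$ the conditional covariance. If $S$ is as in~\eqref{eq:model}, then
\begin{equation}\label{eq:conditional}
B_*=T_JKT_H^\top\Psi_{*H}^{-1},\qquad S'=\Psi_{*J}+T_JKT_J^\top,\qquad K=(I+T_H^\top\Psi_{*H}^{-1}T_H)^{-1}.
\end{equation}
Thus $S'$ is again an $\ell$-factor covariance. Its loadings $T_JK^{1/2}$ are in general position if $T$ is.

\begin{lemma}\label{lem:condition}
Let $(\Lambda,\Psi)$ be a local minimum of $L_S$ whose set of Heywood variables is $H$. Then $|H|\le k$, and $L_{S'}$ has a proper local minimum with $k-|H|$ factors and the same loss.
\end{lemma}
\begin{proof}
Since $\Lambda_H\Lambda_H^\top=\Sigma_{HH}\succ0$, we have $|H|\le k$. After rotating the factors, we may write $\Lambda=\left(\begin{smallmatrix}A&0\\ BA&\Lambda'\end{smallmatrix}\right)$ with $A$ invertible. Keeping $\Psi_H=0$ and setting $\Sigma'=\Psi_J+\Lambda'\Lambda'^\top$, the chain rule for the Kullback--Leibler divergence gives
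\begin{equation}\label{eq:chain}
L_S=\Div(S_{HH},AA^\top)+\tr\big(\Sigma'^{-1}(B-B_*)S_{HH}(B-B_*)^\top\big)+\Div(S',\Sigma').
\end{equation}
Stationarity in $A$ and $B$ forces the first two terms to vanish. The claim follows by varying $(\Lambda',\Psi_J)$.
\end{proof}

Suppose now that $|H|=k$. By~\eqref{eq:chain}, the minimizers of $L_S$ on the face $\{\Psi_H=0\}$ form a single orbit $\mathcal O_H$ of the orthogonal group $O(k)$, given by $AA^\top=S_{HH}$, $B=B_*$ and $\Psi_J=\diag S'$. The face has no other stationary points. At these solutions, the factors are copies of the variables in $H$, up to a change of basis.

\begin{lemma}\label{lem:boundary}
Let $|H|=k$. For $i\in H$, define
\[
\kappa_i=\sum_{j,l\in J,\ j\ne l}\xi_j\xi_lS'_{jl},\qquad\text{where }\xi_j=(B_*)_{ji}/S'_{jj}.
\]
If all $\kappa_i$ are negative, then $\mathcal O_H$ is a strict local minimum up to rotations. If some $\kappa_i$ is positive, it is not a local minimum.
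\end{lemma}
\begin{proof}
The gradient of $\Div(S,\cdot)$ is $-\Sigma^{-1}(S-\Sigma)\Sigma^{-1}$. On $\mathcal O_H$, the only non-zero block of $S-\Sigma$ is $(S-\Sigma)_{JJ}=\off S'$, and $(\Sigma^{-1})_{JH}=-\Psi_J^{-1}B_*$. Hence $\partial L_S/\partial\Psi_{ii}=-\kappa_i$, which gives the second claim. If all these derivatives are positive, they remain positive near $\mathcal O_H$. From a nearby point with $\Psi_H\neq0$, setting $\Psi_H$ to zero then lowers the loss, and on that face $\mathcal O_H$ is the set of minimizers.
\end{proof}

\subsection{Proper local minima}\label{subsec:proper}

Given a proper point $(\Lambda,\Psi)$, we rescale the variables by the fitted noise and set
\begin{equation}\label{eq:whiten}
Z=\Psi^{-1/2}S\Psi^{-1/2}-I=D+VV^\top,\qquad Y=\Psi^{-1/2}\Lambda\Lambda^\top\Psi^{-1/2},\qquad M=Z-Y.
\end{equation}
Here $V=\Psi^{-1/2}T$, and $D=\Psi^{-1}\Psi_*-I$ is diagonal with entries $d_i$. Let $P$ be the orthogonal projection onto $\im Y$ and let $Q=I-P$. The next lemma combines the usual likelihood equations with the stability argument of~\cite{tipping}.

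\begin{lemma}\label{lem:proper}
At a proper local minimum with $k\ge1$ and positive loss, we have $MY=0$, $\diag M=0$ and $s:=\lambda_{\max}(M)>0$. The matrix $Y$ has rank $k$, and its non-zero eigenvalues are strictly larger than $s$. Moreover,
\begin{equation}\label{eq:trace}
\tr(V^\top MV)=\|M\|^2>0.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\Psi=I$. Stationarity in $\Lambda$ gives $M\Sigma^{-1}\Lambda=0$, and so $MY=0$. The gradient in $\Sigma$ is then $-M$, and stationarity in $\Psi$ gives $\diag M=0$. Since the loss is positive, $M\neq0$ and hence $s>0$. Equation~\eqref{eq:trace} follows from $VV^\top=Y+M-D$.

Let $v$ be a unit eigenvector of $M$ for $s$. If $\rk\Lambda<k$, a perturbation of $\Lambda$ adds $\epsilon^2vv^\top$ to $\Sigma$ and lowers the loss. So $\rk Y=k$. Let $u$ be a unit eigenvector of $Y$ with eigenvalue $\lambda>0$. Rotating $\Lambda$ by an angle $\theta$ in the plane of $u$ and $v$ changes the loss by $\frac{\lambda}{1+\lambda}(\lambda-s)\sin^2\theta$, so $\lambda\ge s$. If $\lambda=s$, the rotated points are local minima for small $\theta$, and they all satisfy $\diag Y=\diag Z$. Then $(u_i\cos\theta+v_i\sin\theta)^2$ is constant in $\theta$ for each $i$. This forces $u_iv_i=0$ and $u_i^2=v_i^2$, which is impossible for $u\ne0$.
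\end{proof}

We can therefore choose an orthonormal eigenbasis of $Z$ such that
\[
Y=\sum_{a\le k}\lambda_au_au_a^\top,\qquad M=\sum_{b>k}\mu_bv_bv_b^\top,\qquad \mu_b\le s<\lambda_a.
\]
For a diagonal matrix $E$, we write $E_{ab}=u_a^\top Ev_b$ and $E_{cb}=v_c^\top Ev_b$, and we define three quadratic forms:
\[
\cA(E)=\|QEQ\|^2,\qquad \cB(E)=\tr(MEY^+E),\qquad \cG(E)=\sum_{a,b}\frac{\mu_b^2E_{ab}^2}{\lambda_a(\lambda_a-\mu_b)}.
\]
They are unchanged when $Z$ is multiplied by a positive constant.

\begin{proposition}\label{prop:second}
In the setting of Lemma~\ref{lem:proper}, every diagonal $E$ satisfies
\[
\cG(E)\le\cA(E)+|\cB(E)|.
\]
\end{proposition}
\begin{proof}
We use the Hessian of the profile likelihood (see, e.g.,~\cite{jennrich}). Let $R=I+Z$ and $\phi(\gamma)=\gamma-1-\log\gamma$. Replace $\Psi$ by $\Psi e^{-\epsilon E}$, and let $\Lambda$ follow the top $k$ eigenvalues and eigenvectors of the rescaled covariance. By the spectral gap, this can be done continuously. The resulting loss $F(\epsilon)$ is the sum of $\phi$ over the $p-k$ smallest eigenvalues of $R^{1/2}e^{\epsilon E}R^{1/2}$. Equivalently, $F(\epsilon)=\tr\tilde\phi(R^{1/2}e^{\epsilon E}R^{1/2})$, where $\tilde\phi$ equals $\phi$ near each $1+\mu_b$ and vanishes near each $1+\lambda_a$. The divided-difference formula for the derivative of a matrix function~\cite[Theorem V.3.3]{bhatia}, applied to $\tilde\phi'$, gives
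\[
0\le F''(0)=\tr(ME^2)+\|QEQ\|^2-2\sum_{a,b}\frac{\mu_b(1+\lambda_a)}{\lambda_a-\mu_b}E_{ab}^2.
\]
The first term vanishes because $\diag M=0$. In the last term we substitute
\[
\frac{\mu(1+\lambda)}{\lambda-\mu}=\mu+\frac\mu\lambda+(1+\lambda)\frac{\mu^2}{\lambda(\lambda-\mu)}.
\]
Since $-\tr(MEPE)=\tr(MEQE)\le s\cA$ and $\lambda_a>s$, we obtain $0\le(1+2s)\cA-2\cB-2(1+s)\cG$. Dividing by $2(1+s)$ gives the claim.
\end{proof}

\section{Landscape and Number of Factors}\label{sec:all}

\textbf{Section overview.} We classify the triples $(p,\ell,k)$ for which spurious minima can occur. With two true factors, all fitted factors can be trapped on individual variables while the dominant true factor is ignored. With one true factor, this never happens.

\begin{theorem}\label{thm:all}
Let $1\le\ell\le k$.
\begin{enumerate}[(i)]
\item If $k\ge p-1$, or if $\ell=1$ and $T$ is in general position, then every local minimum of $L_S$ satisfies $\Sigma=S$.
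\item If $\ell\ge2$ and $k\le p-2$, then for every $L_0>0$ there is a non-empty open set of $(T,\Psi_*)$ for which $L_S$ has a local minimum, strict up to rotations, with loss larger than $L_0$.
\end{enumerate}
\end{theorem}

For comparison, the number of free parameters reaches the dimension of the space of covariance matrices at the Ledermann bound $k\approx p-\sqrt{2p}$~\cite{ledermann}. Spurious minima persist beyond that point.

\begin{example}\label{ex:heywood}
Let $H=\{1,\dots,k\}$, $n=p-k\ge2$ and $\beta\ge1$. Choose a non-zero $\alpha\in\{0,\pm n^{-1/2}\}^J$ whose entries sum to zero, and set
\[
\Psi_*=I,\qquad T_i=(1,0)\ \text{ for } i\in H,\qquad T_j=(\alpha_j,\beta)\ \text{ for } j\in J.
\]
With $\rho=1/(k+1)$, equation~\eqref{eq:conditional} gives $(B_*)_{ji}=\rho\alpha_j$ and $S'=I+\rho\alpha\alpha^\top+\beta^2\one\one^\top$. The diagonal of $S'$ is constant on the support of $\alpha$, so each $\kappa_i$ is a positive multiple of
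\[
\sum_{j\ne l}\alpha_j\alpha_l(\beta^2+\rho\alpha_j\alpha_l)\le-\beta^2\|\alpha\|^2+\rho\|\alpha\|^4<0.
\]
By Lemma~\ref{lem:boundary}, $\mathcal O_H$ is a strict local minimum. Its loss is
\[
\sum_{j\in J}\log S'_{jj}-\log\det S'\ \ge\ n\log(1+\beta^2)-\log(1+n\beta^2)-\log2 .
\]
This tends to infinity with $\beta$, and it grows linearly in $n$ already for $\beta=1$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For (ii), append $\ell-2$ zero columns to the loadings in Example~\ref{ex:heywood}. The numbers $\kappa_i$ and the loss on $\mathcal O_H$ are continuous in $S$, so the conclusion holds on a neighborhood.

For (i), take a local minimum with positive loss and apply Lemma~\ref{lem:condition}. Suppose first that $|H|=k$. The point lies in $\mathcal O_H$, and positive loss requires $|J|\ge2$, so we must be in the case $\ell=1$. By~\eqref{eq:conditional}, each term of $\kappa_i$ is then a positive multiple of $T_i^2T_j^2T_l^2$. This contradicts Lemma~\ref{lem:boundary}.

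Both hypotheses in (i) are preserved by conditioning, so it remains to consider a proper minimum with at least one factor. We use Lemma~\ref{lem:proper}. If $k\ge p-1$, then $M$ has rank at most one and zero diagonal, so $M=0$, a contradiction.

Now let $\ell=1$, so that $V$ is a vector with non-zero entries. Suppose that $d_i>s$ for some $i$. The eigenvalue equation gives $v_{bi}=V_i(V^\top v_b)/(\mu_b-d_i)$. Since $\mu/(d_i-\mu)^2\ge\mu/d_i^2$ for all $\mu<d_i$, equation~\eqref{eq:trace} yields
\[
0=M_{ii}=V_i^2\sum_b\frac{\mu_b(V^\top v_b)^2}{(d_i-\mu_b)^2}\ge\frac{V_i^2}{d_i^2}\,V^\top MV>0.
\]
Hence $D\preceq sI$, and Weyl's inequality gives $k=1$. This is the case studied in~\cite{dagan}, and we include a direct argument. Write $Y=zz^\top$. The entry $z_i$ is proportional to $V_i/(\lambda_1-d_i)$, so we may assume that the ratios $r_i=z_i/V_i$ satisfy $r_1\ge\dots\ge r_p>0$. For $i\ne j$ we have $M_{ij}=V_iV_j(1-r_ir_j)$, and $Mz=0$ reads
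\[
\sum_{j\ne i}r_jV_j^2(1-r_ir_j)=0\qquad\text{for all } i.
\]
The equation for $i=1$ implies $r_1r_p\le1$, and the one for $i=p$ implies $r_1r_p\ge1$. Thus $r_1r_p=1$, and in each of these two equations all terms have the same sign and must vanish. So $r_j=r_p$ for $j>1$ and $r_j=r_1$ for $j<p$. It follows that $M=0$, again a contradiction.
\end{proof}

\begin{remark}\label{rmk:samples}
Lemma~\ref{lem:boundary} does not use the factor structure of $S$. The minimum in Example~\ref{ex:heywood} therefore persists for every nearby covariance matrix, and so it is present in the empirical likelihood with probability tending to one. The same will be true for the minima in Theorem~\ref{thm:lower}. In particular, a Heywood solution need not indicate sampling error or a misspecified model.
\end{remark}

\section{Proper Solutions}\label{sec:proper}

\textbf{Section overview.} We show that proper spurious minima disappear much earlier than improper ones. Factors that concentrate on a single variable are limited by a dimension count, which gives the term $\ell^2$. The remaining factors require eigenvalues that approach $s$ at doubly exponentially small distances, which gives the term $\ell\log\log p$. We then construct examples showing that both terms are needed.

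\subsection{An upper bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. If $p\ge3$ and $T$ is in general position, then every local minimum of $L_S$ with positive loss has at least $k-C(\ell^2+\ell\log\log p)$ Heywood variables. In particular, if $k>C(\ell^2+\ell\log\log p)$, then every proper local minimum satisfies $\Sigma=S$.
\end{theorem}

By Lemma~\ref{lem:condition}, it is enough to bound $k$ at a proper local minimum with positive loss and $k\ge1$. We fix such a point for the rest of this subsection, and we rescale the matrices in~\eqref{eq:whiten} so that $s=1$. Let $\nu_i$ be the spectral measure of $Z$ at $e_i$. It has mass $u_{ai}^2$ at $\lambda_a$ and mass $v_{bi}^2$ at $\mu_b$, so that $Q_{ii}=\nu_i((-\infty,1])$. The next lemma says that $\nu_i$ concentrates near $d_i$, with a total exceptional mass of order $\ell$ at each scale.

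\begin{lemma}\label{lem:spectral}
The following statements hold.
\begin{enumerate}[(i)]
\item For $\tau\in\RR$, $h>0$ and $\chi(z)=h/(z-\tau-\mathrm ih)$, we have $\sum_i\int|\chi(z)-\chi(d_i)|^2\,d\nu_i(z)\le4\ell$.
\item Let $F,F'\subset\RR$ be disjoint closed sets, one of them bounded. Then $\sum_{i:\,d_i\in F}\nu_i(F')\le C_{F,F'}\,\ell$. The constant is unchanged if $F$ and $F'$ are translated or dilated together.
\item At most $2\ell$ of the eigenvalues $\mu_b$ are smaller than $-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum in (i) equals $\|\chi(Z)-\chi(D)\|^2$. By the resolvent identity this matrix has rank at most $\ell$, and its operator norm is at most $2$. Part (ii) follows, because $\chi$ is continuous and injective on $\RR\cup\{\infty\}$, so $\chi(F)$ and $\chi(F')$ are at positive distance. Translations and dilations are absorbed by $\tau$ and $h$.

For (iii), let $N=\{i:d_i<-2\}$. Since $Z\succeq D$, it suffices to bound $|N|$. Split $M=M_+-M_-$ into positive and negative parts. Then $M_-\succeq-D-VV^\top$, so the submatrix $(M_-)_{NN}$ has at least $|N|-\ell$ eigenvalues larger than $2$. Its trace is at most $|N|$, because $\diag M_-=\diag M_+\preceq I$. Hence $2(|N|-\ell)\le|N|$.
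\end{proof}

For $\eta>0$, we say that a variable $i$ is \emph{localized} if $d_i\ge1/2$ and $Q_{ii}\le\eta$. For such a variable, $e_i$ is close to the span of the rescaled fitted loadings.

\begin{proposition}\label{prop:localized}
There is an absolute constant $\eta\in(0,1)$ for which the number $n_{\rm loc}$ of localized variables satisfies $n_{\rm loc}\lesssim\ell^2$.
\end{proposition}
\begin{proof}
If $Me_i=0$, then $0=M^2e_i=MZe_i=MVV_i$. Since $MV\ne0$ by~\eqref{eq:trace}, general position allows fewer than $\ell$ such indices. It remains to bound the size of the set $\Omega$ of localized variables with $Me_i\ne0$.

We test Proposition~\ref{prop:second} with $E=DX$, where $X$ is diagonal and supported on $\Omega$. Below, $D^{-1}$ is applied only to vectors supported on $\Omega$, and on these vectors we set $\Delta=Y^+-PD^{-1}$. Call an index $b$ \emph{large} if $\mu_b<-2$ and \emph{small} otherwise. Put $x_b=Xv_b$ and $\omega_b=\min\{\mu_b^2,2|\mu_b|\}$, and define
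\[
\cN=\sum_b\omega_b\|x_b\|^2,\qquad \cR=\sum_b\omega_b\big(\|Qx_b\|^2+\|QD^{-1}x_b\|^2+\|\Delta x_b\|^2\big).
\]
As a quadratic form in the entries of $X$, $\cN$ is diagonal and positive definite. The trace of $\cR$ with respect to $\cN$ is
\begin{equation}\label{eq:reltrace}
\sum_{i\in\Omega}\Big(Q_{ii}(1+d_i^{-2})+\sum_au_{ai}^2(\lambda_a^{-1}-d_i^{-1})^2\Big)\le5\eta|\Omega|+40\ell.
\end{equation}
Here we used Lemma~\ref{lem:spectral}(i) with $\tau=0$ and $h=1$, together with $\lambda_a\ge1$ and $d_i\ge1/2$.

Let $\mathcal V$ be the space of matrices $X$ satisfying
\begin{equation}\label{eq:constraints}
V^\top D^{-1}XV=0,\qquad V^\top x_b=0\ \ (b\text{ large}),\qquad X_{cb}=0\ \ (b,c\text{ large}).
\end{equation}
By Lemma~\ref{lem:spectral}(iii), $\dim\mathcal V\ge|\Omega|-6\ell^2$. We will show that $\cN\le C_1\cR$ on $\mathcal V$, for an absolute constant $C_1\ge1$ that does not depend on $\eta$. Taking traces then gives $|\Omega|-6\ell^2\le C_1(5\eta|\Omega|+40\ell)$, and the choice $\eta=1/(10C_1)$ proves the proposition.

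Fix $X\in\mathcal V$. Let $m_b=\mu_b$ for small $b$ and $m_b=0$ for large $b$, and put $w_b=x_b-m_bD^{-1}x_b$. We have $V^\top w_b=0$ for all $b$. For large $b$ this is part of~\eqref{eq:constraints}, and for small $b$,
\[
V^\top w_b=V^\top D^{-1}X(D-\mu_bI)v_b=-V^\top D^{-1}XVV^\top v_b=0.
\]
Therefore $Zw_b=Dw_b$, which gives
\begin{equation}\label{eq:key}
Ev_b=Zw_b+m_bx_b,\qquad Y^+Ev_b=Px_b+m_b\Delta x_b.
\end{equation}

\emph{The form $\cA$.} By~\eqref{eq:key}, $E_{cb}=(\mu_c+m_b)X_{cb}-\mu_cm_b(D^{-1}X)_{cb}$. If $b$ and $c$ are both small, this gives $E_{cb}^2\lesssim(\omega_b+\omega_c)X_{cb}^2+\omega_b(D^{-1}X)_{cb}^2$. If $b$ is large, then $E_{cb}=\mu_cX_{cb}$. This has square $\omega_cX_{cb}^2$ when $c$ is small, and it vanishes when $c$ is large. The remaining case follows by symmetry, and summing gives $\cA\lesssim\cR$.

\emph{The form $\cB$.} Using~\eqref{eq:key} and $\sum_b\mu_b(Ev_b)^\top x_b=\tr(MEX)=0$, we find
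\[
\cB=-\sum_{b,c}\mu_bE_{cb}X_{cb}+\sum_{b\text{ small}}\mu_b^2\,(Ev_b)^\top\Delta x_b.
\]
In the first sum, the small indices $b$ contribute at most $\sqrt{\cA\cR}$ in absolute value. For large $b$, we have $|\mu_bE_{cb}X_{cb}|\le\omega_bX_{cb}^2$, so these indices contribute at most $\cR$. For the second sum, note that $Z\Delta=P-ZD^{-1}+MD^{-1}$ and $w_b^\top ZD^{-1}x_b=w_b^\top x_b$. Thus, for small $b$,
\[
(Ev_b)^\top\Delta x_b=-w_b^\top Qx_b+(Mw_b)^\top QD^{-1}x_b+\mu_b\,x_b^\top\Delta x_b.
\]
We have $Mw_b=QEv_b-\mu_bQx_b$ by~\eqref{eq:key}, while $|\mu_b|\le2$ and $\sum_b\|QEv_b\|^2=\cA$. By Cauchy--Schwarz, the three terms contribute $O(\cR)$, $O(\sqrt{\cA\cR}+\cR)$ and $O(\sqrt{\cN\cR})$. Hence $|\cB|\lesssim\cR+\sqrt{\cN\cR}$.

\emph{The form $\cG$.} Since $\mu_b^2\lambda_a/(\lambda_a-\mu_b)\ge\mu_b^2/(1+|\mu_b|)\ge\omega_b/3$, we have $3\cG\ge\sum_b\omega_b\|Y^+Ev_b\|^2$. By~\eqref{eq:key}, $x_b=Y^+Ev_b-m_b\Delta x_b+Qx_b$, and so $\cN\lesssim\cG+\cR$.

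Proposition~\ref{prop:second} now gives $\cN\lesssim\cR+\sqrt{\cN\cR}$, which implies $\cN\lesssim\cR$.
\end{proof}

\begin{proposition}\label{prop:scales}
With $\eta$ as above, we have $k-2n_{\rm loc}\lesssim\ell\,(1+\log_2\log_2p)$.
\end{proposition}
\begin{proof}
For $E=e_ie_i^\top$ we have $\cB=0$ and $\cA\le1$, so $\cG\le1$. For $h\le1/4$, keeping only the terms with $\mu_b\ge1-2h$ gives
\[
\nu_i([1-2h,1])\int_{z>1}\frac{d\nu_i(z)}{z(z-1+2h)}\le4.
\]
Consider the variables with $|d_i-1|\le h$ and $Q_{ii}>\eta$. By Lemma~\ref{lem:spectral}(ii), all but $O(\ell)$ of them have $\nu_i((-\infty,1-2h])\le\eta/2$. These satisfy
\begin{equation}\label{eq:repulsion}
\int_{z>1}\frac{d\nu_i(z)}{z(z-1+2h)}\le\frac8\eta.
\end{equation}

Let $C_2=132/\eta$, $h\le1/(2C_2)$ and $h'=C_2h^2$. We claim that only $O(\ell)$ non-localized variables have $h'\le d_i-1\le h$. It suffices to bound the set $N$ of those that satisfy~\eqref{eq:repulsion}. Let
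\[
g(z)=\frac{z-1}{(z-1)^2+h'^2}=\operatorname{Re}\frac1{z-1-\mathrm ih'},\qquad g_+=\max\{g,0\}.
\]
The matrix $g(Z)-g(D)$ has rank at most $2\ell$, and $g(d_i)\ge1/(2h)$ for $i\in N$. Since $g_+(Z)\succeq g(Z)$ and $g_+(Z)\succeq0$, we obtain
\[
\sum_{i\in N}g_+(Z)_{ii}\ge\frac{|N|-2\ell}{2h}.
\]
On the other hand, $g(z)\,z\,(z-1+2h)\le4h/h'$ for $1<z\le2$, and $g(z)\le1$ for $z>2$. So~\eqref{eq:repulsion} gives
\[
g_+(Z)_{ii}\le1+\frac{32h}{\eta h'}\le\frac{33h}{\eta h'}=\frac1{4h}.
\]
Comparing the two estimates yields $|N|\le4\ell$, which proves the claim.

We apply the claim to the scales $h_j=2^{-2^j}/C_2$, which satisfy $h_{j+1}=C_2h_j^2$. Let $q=\lceil\log_2\log_2p\rceil$, so that $h_q\le1/p$. Lemma~\ref{lem:spectral}(ii) with $F'=[-2,1]$ and Lemma~\ref{lem:spectral}(iii) show that only $O(\ell)$ non-localized variables have $d_i\ge1+h_0$. By Weyl's inequality,
\[
\#\{a:\lambda_a>1+h_q\}\le\ell+\#\{i:d_i>1+h_q\}\le n_{\rm loc}+O(\ell(q+1)).
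\]
The number of remaining eigenvalues $\lambda_a$ is $\sum_i\nu_i((1,1+h_q])$. In this sum, the localized variables contribute at most $n_{\rm loc}$. Those with $|d_i-1|\ge2h_q$ contribute $O(\ell)$ by Lemma~\ref{lem:spectral}(ii). All but $O(\ell)$ of the others satisfy~\eqref{eq:repulsion} with $h=2h_q$, and each of these contributes at most $80h_q/\eta\lesssim1/p$. The sum is thus at most $n_{\rm loc}+O(\ell)$.
\end{proof}

Theorem~\ref{thm:upper} follows from Propositions~\ref{prop:localized} and~\ref{prop:scales}.

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Assume that either
\begin{enumerate}[(i)]
\item $\ell\le k<\binom\ell2$ and $p\ge k+\ell$, or
\item $3\le\ell\le k\le c\,\ell\log\log p$ and $p\ge\ell^2$.
\end{enumerate}
Then, for a non-empty open set of $(T,\Psi_*)$, the loss $L_S$ has a proper spurious local minimum whose Hessian is positive definite modulo rotations.
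\end{theorem}

We build these examples in the limit of weak loadings, where the likelihood becomes a least-squares problem. For a symmetric matrix $\Gamma$, not necessarily positive semidefinite, let
\[
f_\Gamma(\Lambda)=\|\off(\Lambda\Lambda^\top-\Gamma)\|^2,\qquad\Lambda\in\RR^{p\times k}.
\]
A \emph{stable minimum of rank $k$} is a critical point with $\rk\Lambda=k$ whose Hessian is positive definite modulo rotations. By the implicit function theorem on the quotient by $O(k)$, stable minima persist under smooth rotation-invariant perturbations of the objective.

\begin{lemma}\label{lem:transfer}
Suppose that $T\in\RR^{p_0\times\ell}$ and that $f_{TT^\top}$ has a stable minimum of rank $k\ge\ell$ with positive value. Then the conclusion of Theorem~\ref{thm:lower} holds for all $p\ge p_0$.
\end{lemma}
\begin{proof}
Appending a zero row to $T$ and a row $x$ to $\Lambda$ adds $2\|\Lambda x\|^2$ to the objective. The minimum stays stable at $x=0$, so we may assume $p=p_0$. For small $\epsilon>0$, the matrix $S_\epsilon=I+\epsilon\off(TT^\top)$ has the form~\eqref{eq:model}. For diagonal $E$, a Taylor expansion gives
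\[
2\epsilon^{-2}L_{S_\epsilon}\big(\sqrt\epsilon\Lambda,\ I+\epsilon E-\epsilon\diag(\Lambda\Lambda^\top)\big)=f_{TT^\top}(\Lambda)+\|E\|^2+O(\epsilon),
\]
and the left side extends analytically to $\epsilon=0$. The minimum therefore persists for small $\epsilon$, with positive loss and with $\Psi$ close to $I$. It then persists for all covariance matrices near $S_\epsilon$.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that $\Gamma+D=Y+M$, where $D$ is diagonal, $Y=\Lambda\Lambda^\top$ has rank $k$, $MY=0$ and $\diag M=0$. In the notation of Section~\ref{subsec:proper}, assume that $\lambda_a>\mu_b$ for all $a,b$ and that
\begin{equation}\label{eq:stable}
\|QEQ\|^2>2\sum_{a,b}\frac{\mu_b}{\lambda_a-\mu_b}E_{ab}^2\qquad\text{for all diagonal }E\ne0.
\end{equation}
Then $\Lambda$ is a stable minimum of $f_\Gamma$, with value $\|M\|^2$.
\end{lemma}
\begin{proof}
The gradient is $-4M\Lambda=0$. In a direction $U$, set $W=\Lambda U^\top+U\Lambda^\top$ and $E=\diag W$. The second-order term of $f_\Gamma$ is
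\[
\|W-E\|^2-2\tr(U^\top MU)=\|QEQ\|^2+\|P(W-E)P\|^2+2\sum_{a,b}\Big((W_{ab}-E_{ab})^2-\frac{\mu_b}{\lambda_a}W_{ab}^2\Big).
\]
Each summand is at least $-\mu_bE_{ab}^2/(\lambda_a-\mu_b)$, so the expression is positive if $E\ne0$. If $E=0$, it is positive unless $W=0$, which means that $U$ is tangent to the rotation orbit.
\end{proof}

\paragraph{The term $\ell^2$.} We start from a target with an isolated second exact representation, and we perturb it so that this representation is no longer exact.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $T_0$ have as rows the $\ell$ basis vectors of $\RR^\ell$, followed by $k$ distinct vectors $t_1,\dots,t_k$ of the form $e_i+e_j$ with $i<j$. The outer squares of these $\ell+k$ rows are linearly independent, and they span a proper subspace $\mathcal U$ of the symmetric $\ell\times\ell$ matrices. Choose $\epsilon>0$ so that $F_0=I-\epsilon\sum_jt_jt_j^\top\succ0$, and set
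\[
\Gamma=T_0F_0^{-1}T_0^\top,\qquad D=(-I_\ell)\oplus\epsilon^{-1}I_k,\qquad Y=\Gamma+D.
\]
Since $T_0^\top D^{-1}T_0=-F_0$, we have $YD^{-1}T_0=0$. Also, $Y\succeq D$ has at least $k$ positive eigenvalues. So $Y$ is positive semidefinite of rank $k$, with kernel $\im(D^{-1}T_0)$. If $QEQ=0$, then $T_0^\top D^{-1}ED^{-1}T_0=0$, and independence of the outer squares gives $E=0$. Lemma~\ref{lem:stable} with $M=0$ yields a stable minimum.

Now replace $F_0$ by a nearby $F\notin\mathcal U$, and let $\Lambda$ be the perturbed stable minimum. If its value were zero, we would have $\Lambda\Lambda^\top=T_0F^{-1}T_0^\top+D'$ with $D'$ diagonal and close to $D$, hence invertible. The kernel of this matrix has dimension $\ell$ and is contained in $\im(D'^{-1}T_0)$, so the two spaces coincide. This gives $F=-T_0^\top D'^{-1}T_0\in\mathcal U$, a contradiction. We conclude by applying Lemma~\ref{lem:transfer} to $T=T_0F^{-1/2}$.
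\end{proof}

\paragraph{The term $\ell\log\log p$.} Here we first allow the target to have one negative direction. A single positive direction can then support any number of fitted factors, each at its own scale.

\begin{proposition}\label{prop:multiscale}
Let $1\le n\le k'\le nm$ be integers. There is a matrix $\Gamma=T_0T_0^\top-rr^\top$ of size at most $n\exp(\exp(C_3m))$, where $T_0$ has $n$ columns and $C_3$ is an absolute constant, such that $f_\Gamma$ has a stable minimum $\Lambda_0$ of rank $k'$ with positive value. Moreover, $r\ne0$ and $\Lambda_0^\top r=0$.
\end{proposition}

The proof is given in the appendix. We now remove the negative direction using two more variables and one more fitted factor.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Apply Proposition~\ref{prop:multiscale} with $n=\ell-2$, $k'=k-1$ and $m=\lceil k'/n\rceil\le4k/\ell$. If $c$ is small enough, then $\exp(\exp(C_3m))\le\sqrt p$, so $\Gamma$ has size at most $(\ell-2)\sqrt p\le p-2$. For a large parameter $\zeta$, let $T$ have rows $((T_0)_i,r_i,0)\in\RR^\ell$, together with two new rows $(0,\sqrt2\zeta,\pm\zeta)$. Put $z=\sqrt2r$. The old block of $TT^\top$ is $\Gamma+zz^\top$. The entry between a new variable and an old variable $i$ is $\zeta z_i$, and the entry between the two new variables is $\zeta^2$.

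As long as the sum of the two new rows of the fitted loadings is non-zero, we may rotate it onto the first axis, which leaves a residual $O(k')$ symmetry. We parameterize the old and new rows as
\[
\big(z_i+w_i/\zeta,\ \Lambda_i\big)\qquad\text{and}\qquad\big(\zeta+\alpha/\zeta\pm\beta,\ \pm x\big),
\]
with $w_i,\alpha,\beta\in\RR$ and $\Lambda_i,x\in\RR^{k'}$. In these coordinates $f_{TT^\top}$ is a polynomial in $1/\zeta$, with constant term
\[
f_\Gamma(\Lambda)+4\|w\|^2+4\|\beta z+\Lambda x\|^2+2\big(2\alpha-\beta^2-\|x\|^2\big)^2 .
\]
The matrix $(z,\Lambda_0)$ has full column rank. So this function has a minimum with positive value at $\Lambda=\Lambda_0$, $(w,\alpha,\beta,x)=0$, which is non-degenerate modulo $O(k')$. For large $\zeta$ we obtain a stable minimum of $f_{TT^\top}$ of rank $k$ with positive value, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\section{Conclusions}

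We determined how many factors are needed to remove the spurious optima of the population likelihood in factor analysis. One true factor needs no overparameterization, while two or more need $p-1$ fitted factors in the worst case. If Heywood solutions are set aside, the threshold is at most of order $\ell^2+\ell\log\log p$, and this is tight for $\ell\ge3$ and $p\ge\ell^2$.

Some questions remain. For $\ell=2$, we do not know whether the term $\log\log p$ is needed for proper solutions. Our negative results extend to large finite samples, but our positive results concern only the population likelihood. Finally, the minima behind Theorem~\ref{thm:lower}(ii) have very small spectral gaps, and we do not claim that EM reaches any of our examples from a random start. It would be interesting to know whether a few extra factors suffice for typical loadings and typical initializations.

\appendix
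\section{Proof of Proposition~\ref{prop:multiscale}}

We first treat the case $n=1$ and $k'=m$. For a sufficiently small absolute constant $c_0>0$, set
\[
\epsilon_1=c_0m^{-4},\qquad\epsilon_{j+1}=\epsilon_j^3,\qquad\delta_j=(-1)^j\epsilon_j\qquad(1\le j\le2m).
\]

\paragraph{A rank-one update that reverses all signs.}
Consider the partial fraction expansion
\[
\prod_l\frac{x+\delta_l}{x-\delta_l}=1-\sum_j\frac{w_j}{x-\delta_j},\qquad w_j=-2\delta_j\prod_{l\ne j}\frac{\delta_j+\delta_l}{\delta_j-\delta_l}.
\]
The factors in $w_j$ are $-1+O(\epsilon_1^2)$ for $l<j$ and $1+O(\epsilon_1^2)$ for $l>j$. Hence $\epsilon_j\le w_j\le4\epsilon_j$. Let $\bar t_j=\sqrt{w_j}$, and let $\bar D$ be diagonal with entries $\delta_j$. By the secular equation for rank-one updates~\cite{golub}, the matrix $\bar D+\bar t\bar t^\top$ has eigenvalues $-\delta_1,\dots,-\delta_{2m}$. Its unit eigenvector $\bar u_l$ for $-\delta_l$ has entries proportional to $\bar t_j/(\delta_l+\delta_j)$. Comparing with the $l$-th entry gives
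\begin{equation}\label{eq:overlap}
\bar u_{lj}^2\le64\,\frac{\min\{\epsilon_l,\epsilon_j\}}{\max\{\epsilon_l,\epsilon_j\}}\le64\max\{\epsilon_l,\epsilon_j\}^2\qquad(j\ne l).
\end{equation}
We choose signs so that $\bar u_{ll}>0$.

\paragraph{Spreading the odd coordinates.}
Replace coordinate $j$ by a block of $n_j$ variables. We take $n_j=1$ for even $j$, and for odd $j$ we let $n_j$ be the smallest even integer with $n_j\ge\epsilon_j^{-2}$. Since $\log(1/\epsilon_{2m})=3^{2m-1}\log(m^4/c_0)$, the total size is at most $\exp(\exp(C_3m))$. Let $\tau_j$ be a unit vector supported on block $j$, with squared entries at most $2/n_j$, to be chosen below. Let $D$ be diagonal and equal to $1+\delta_j$ on block $j$, and put
\[
t=\sum_j\bar t_j\tau_j,\qquad Z_0=D+tt^\top.
\]
The matrix $Z_0$ has eigenvalues $1-\delta_l$, with eigenvectors $u_l=\sum_j\bar u_{lj}\tau_j$. It also has eigenvalue $1-\epsilon_j$ on the orthogonal complement of $\tau_j$ in each odd block $j$. Exactly $m$ eigenvalues exceed $1$, namely $\lambda_a=1+\epsilon_a$ for odd $a$. Let
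\[
Y=\sum_{a\text{ odd}}\lambda_au_au_a^\top,\qquad M_0=Z_0-Y,
\]
and let $P$ and $Q$ be the projections onto $\im Y$ and its complement. For odd $a$, \eqref{eq:overlap} and the choice of $n_a$ give
\begin{equation}\label{eq:entries}
u_{ai}^2\le64\max\{\epsilon_a,\epsilon_j\}^2\qquad\text{for every $i$ in block $j$, including $j=a$.}
\end{equation}
In particular $P_{ii}\le64m\epsilon_1^2$. Since $(1-\epsilon_1)Q\preceq M_0\preceq Q$, it follows that $1/2\le(M_0)_{ii}\le1$.

\paragraph{Cancelling the diagonal.}
Fix signs $\sigma_i=\pm1$ that sum to zero on each odd block, and set
\[
r_i=\sigma_i\sqrt{(M_0)_{ii}},\qquad M=M_0-rr^\top,\qquad\Gamma=tt^\top-rr^\top.
\]
Then $\Gamma+D=Y+M$ and $\diag M=0$. Also $M\neq0$, because $M_0$ has rank larger than one.

We now choose the vectors $\tau_j$ so that $Yr=0$, which implies $MY=0$. Writing $y_j=r^\top\tau_j$, we need $\sum_j\bar u_{aj}y_j=0$ for all odd $a$. The entries of $r$ on block $j$ depend on $\tau_j$ but not on the other $\tau_l$. For even $j$ we take $\tau_j$ to be the coordinate vector, which fixes $y_j\in[-1,1]$. We are left with a square linear system in the $y_j$ with $j$ odd. By~\eqref{eq:overlap}, its matrix is within $O(m\epsilon_1)$ of the identity in the maximum row-sum norm, and its right-hand side has entries $O(m\epsilon_1)$. So it has a solution with $|y_j|\le1$.

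To realize this solution on an odd block $j$, consider the unit vectors
\[
\tau_j(\theta)=n_j^{-1/2}(\one\cos\theta+\sigma\sin\theta),\qquad|\theta|\le\pi/2,
\]
where $\one$ and $\sigma$ are restricted to the block. Their squared entries are at most $2/n_j$. The quantity $r^\top\tau_j$ is continuous in $\theta$. At $\theta=\pm\pi/2$ it has sign $\pm$ and absolute value at least $\sqrt{n_j/2}\ge1$. By the intermediate value theorem, it takes the required value.

\paragraph{Stability.}
It remains to check~\eqref{eq:stable}. For odd $a$, let $R_a$ be the inverse of $\lambda_aI-M_0$ on $\im Q$, extended by zero. We have $M\preceq M_0\prec\lambda_aI$ and $\mu_b\le1$. Since matrix inversion reverses the order,
\[
\sum_b\frac{\mu_b}{\lambda_a-\mu_b}E_{ab}^2\le\sum_b\frac{E_{ab}^2}{\lambda_a-\mu_b}\le\|R_a^{1/2}Eu_a\|^2.
\]
Split $u_a=u'+\sum_{j<a}u^{(j)}$, where $u^{(j)}$ is the part on block $j$ and $u'$ is the part on the blocks $j\ge a$. Since $R_a\preceq\epsilon_a^{-1}I$, \eqref{eq:entries} gives $\|R_a^{1/2}Eu'\|^2\le64\epsilon_a\|E\|^2$.

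For $j<a$, the principal submatrix of $R_a$ on block $j$ has operator norm at most
\[
\frac1{\epsilon_j}+\sum_{l\text{ even}}\frac{\bar u_{lj}^2}{\epsilon_l}\le\frac{65m}{\epsilon_j}.
\]
Here we used the first inequality in~\eqref{eq:overlap} for $l>j$, and $\epsilon_l\ge\epsilon_j$ for $l\le j$. Together with~\eqref{eq:entries}, this gives $\|R_a^{1/2}Eu^{(j)}\|^2\lesssim m\epsilon_j\|E\|^2$. Adding at most $2m$ parts, and then summing over the $m$ odd indices $a$, we obtain
\[
\sum_{a,b}\frac{\mu_b}{\lambda_a-\mu_b}E_{ab}^2\le\sum_a\|R_a^{1/2}Eu_a\|^2\lesssim m^4\epsilon_1\|E\|^2=c_0\|E\|^2.
\]
On the other hand, $\|QEQ\|^2\ge\|E\|^2-2\sum_iE_{ii}^2P_{ii}\ge\frac12\|E\|^2$. So~\eqref{eq:stable} holds when $c_0$ is small, and Lemma~\ref{lem:stable} proves the case $n=1$.

\paragraph{Several positive directions.}
In general, write $k'=m_1+\dots+m_n$ with $1\le m_j\le m$, and carry out the construction once for each $m_j$. Let $D$, $Y$ and $M_0$ be the direct sums of the resulting matrices. Let the columns of $T_0$ be the $n$ vectors $t$, extended by zero, and let $r$ be the concatenation of the $n$ vectors $r$. With $M=M_0-rr^\top$ and $\Gamma=T_0T_0^\top-rr^\top$, we again have $\Gamma+D=Y+M$, $Yr=0$, $\diag M=0$ and $M\ne0$. The stability estimate used $M$ only through the inequality $M\preceq M_0$, so it applies separately to each summand. Lemma~\ref{lem:stable} completes the proof. \qed

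\end{document}
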